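# A Cotangent Price Law for the Net-Zero Zone of Large Energy Communities

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, to leading order, how a large energy community under net metering should price electricity when it neither imports nor exports. Each of $N$ households has renewable generation, a price-elastic load, and a rate-limited electric vehicle (EV) charger with deadlines. Households are independent and statistically identical, their inputs are bounded and geometrically mixing, and the horizon is long. We assume that shifting EV charging can level the mean supply left for the elastic loads, and that this supply clears at a price strictly between the export and retail rates.

Relative to owning unlimited storage, the least welfare that the whole community loses per interval is then $(1+o(1))\pi^2\sigma^4/(2\eta B^2N)$. Here $\sigma^2$ is a household's long-run variance, $\eta$ is its demand slope, and $B$ is a storage capacity determined by the deadlines. Every causal policy that attains this loss prices energy asymptotically by one cotangent function of the charging backlog. We give a linear-time pricing rule that attains it, balances the budget, and is individually rational for large $N$. The Threshold Pricing Rule of Jeon, Tong and Zhao loses order $N$ in this regime. Perfect forecasts over $o(N)$ intervals do not improve the constant, and full clairvoyance divides it by exactly six.

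## I. Introduction

An energy community faces its utility as one customer. Under Net Energy Metering (NEM), it pays a retail rate $\pi^+$ for imports and earns a lower rate $\pi^-$ for exports. Its coordinator sets internal prices, and households respond by scheduling EV charging and price-elastic loads. Choosing these prices is a stochastic dynamic program whose state includes every vehicle's remaining demand and deadline.

Jeon, Tong and Zhao [1] showed that the optimal schedule has three zones. The right price is $\pi^+$ when the community imports and $\pi^-$ when it exports. In the *net-zero zone* between them, the solution is known only through the Bellman equation, and their Threshold Pricing Rule (TPR) falls back on the utility's tariff. They prove that TPR loses $o(N)$ under a light-traffic condition, which keeps a large community out of that zone.

With elastic loads, however, the net-zero zone is the normal operating state over a whole range of parameters. If the renewables left after charging would clear the elastic demand at a price $\pi^0\in(\pi^-,\pi^+)$, the community should almost never trade with the grid. What should its price be then, and how much do randomness, deadlines and the lack of foresight cost?

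The answer rests on one quantity, the backlog of deferred charging. The backlog can range over order $N$ kWh, while the random imbalance in one interval is of order $\sqrt N$. The vehicles can therefore absorb nearly all of the imbalance. The price is needed only to keep the backlog from wandering to either end of its range, and a price change of order $1/N$ suffices. We identify this price change and its cost, including the constants.

### A. Related works

The three-zone structure goes back to the dynamic NEM of Alahmed and Tong [3], which clears elastic demand interval by interval. Deferrable loads were added in [1]. The sequel [2] schedules both types jointly and leaves open the welfare loss in the net-zero zone. Relaxations of weakly coupled dynamic programs [4], [5] give general methods for large systems, but do not identify the vanishing loss studied here.

For deadline scheduling, Bitar and Xu [6] derive efficient prices when there are no rate limits. With rate limits, no online scheduler can serve every feasible instance; see [7]. Gan *et al.* [8] analyze model predictive control of deferrable loads over a finite horizon. Madjidian, Roozbehani and Dahleh [9] view deferrable loads as a battery and show that its energy and power ratings must be traded against each other. We borrow that view. The tradeoff disappears in our limit because the power required per household vanishes.

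The one-dimensional problem that emerges is classical. Berry and Gallager [10] found the inverse-square relation between buffering and convex cost. Ata, Harrison and Shepp [11] solved Brownian drift control on an interval. Lifshits and Setterqvist [12] obtained the tangent drift for tracking a Wiener process in a strip and compared it with the noncausal taut string. Lifshits and Podchishchailov [13] evaluated the energy of that string. The constants $\pi^2$ and $\pi^2/6$ for Brownian motion are due to these works. The overflow formula used in our proof also appears in single-server deadline queues [14].

Our contribution is to prove that the community's dynamic program, with its deadlines, rate limits and daily cycles, has exactly these constants, and to attain the causal one by a pricing rule. The proofs do not rely on the results just cited.

### B. Summary of results and contributions

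All results concern independent, identically distributed households and horizons much longer than $N^2$. The assumptions are stated in Sec. II-D.

*1) Optimal loss and optimal price.* Theorem 1 gives the optimal loss $\Gamma/N$ to leading order, with $\Gamma$ explicit. It shows that the cotangent price law is necessary for attaining this loss, and that the clairvoyant loss is $\Gamma/(6N)$. By comparison, TPR loses order $N$, and clearing the elastic demand without adapting the charging loses order one (Proposition 1).

*2) Cotangent Pricing Rule (CPR).* CPR broadcasts two numbers per interval. Its welfare is within $o(1/N)$ per interval of the centralized optimum for the entire community (Theorem 2). It is a best response for price-taking households, balances the budget, and is individually rational in the long run for large $N$. Unlike TPR, it needs some statistics of the inputs. For stationary inputs, three numbers suffice.

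*3) Days with all three zones.* Theorem 3 extends the loss formulas to days that also contain importing and exporting periods, provided the net-zero intervals can be levelled at a common price.

**Table I: Notations for major variables** (an unadorned $\pi$ is $3.14\ldots$)

| Symbol | Description |
|---|---|
| $r_t,\ C_t,\ z_t$ | Aggregate renewables, charging and net consumption |
| $d_{j,t},\ \tau_{j,t}$ | Remaining demand and remaining intervals of session $j$ |
| $p^0,\ \pi^0,\ \eta$ | Mean elastic consumption, its price, and the demand slope |
| $B,\ \sigma^2$ | Storage capacity and long-run variance per household |
| $Y_t,\ \xi_t,\ u_t$ | Backlog, exogenous imbalance, and control |
| $\psi_t,\ \lambda_t$ | Community price and deferral level |
| $T,\ W,\ \mathcal L$ | Horizon, look-ahead, and community loss per interval |

## II. Problem Formulation

We use the price-elastic model of [1, Sec. V], with the charging limit normalized to one. We write $[x]_a^b$ for the projection of $x$ onto $[a,b]$.

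### A. Household demand and energy resources

Household $i$ has renewable generation $r_{i,t}$, an elastic load $p_{i,t}\ge0$ with utility $U(p_{i,t})$, and one charger. On arrival, a charging session reveals its type $\kappa=(D,S)$: it needs energy $D$ within $S$ intervals. Types belong to a finite set, and $0<D\le S\le\bar T$. A session occupies its charger until its deadline.

Sessions must be completed, as is optimal under the penalty in [1, Lemma 1]. The charge $c_{j,t}$ of session $j$ therefore lies between
$$m_{j,t}=(d_{j,t}-\tau_{j,t}+1)^+\quad\text{and}\quad M_{j,t}=\min\{d_{j,t},1\}.\tag{1}$$
Sessions in progress at $t=1$ may be in any completable state.

### B. Community welfare and loss

The community's net consumption is $z_t=\sum_ip_{i,t}+C_t-r_t$, for which it pays $P(z_t)=\max\{\pi^+z_t,\pi^-z_t\}$. Its welfare in interval $t$ is $\sum_iU(p_{i,t})-P(z_t)$.

Let $p^\pm$ solve $U'(p^\pm)=\pi^\pm$. If each household has supply $x$ left after charging, its best attainable welfare is
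$$\Phi(x)=\max_{p\ge0}\{U(p)-P(p-x)\},\qquad \Phi'(x)=U'\big([x]_{p^+}^{p^-}\big).\tag{2}$$

Let $p^0$ be a household's mean generation minus its mean charging demand, per interval and averaged over the day. A community with unlimited storage would earn $N\Phi(p^0)$ per interval. With $\langle X_t\rangle=\frac1T\sum_{t=1}^T\mathbb E X_t$, the *loss* of a policy is
$$\mathcal L=N\Phi(p^0)-\Big\langle\sum_iU(p_{i,t})-P(z_t)\Big\rangle.\tag{3}$$
This is a total for the community and is not divided by $N$.

A policy has *look-ahead* $W$ if its decision at $t$ may depend on all exogenous inputs up to $t+W$. Let $\mathcal L_W^*$ be the infimum of the loss over centralized policies with look-ahead $W$. Thus $\mathcal L^*_0$ is the value of the dynamic program, and $\mathcal L^*_\infty$ is that of the clairvoyant oracle.

### C. Plans and storage capacity

Let $\beta_{a,\kappa}$ be the probability that a given household starts a session of type $\kappa$ in interval $a$. A *plan* $\mathbf c$ assigns a completing schedule $c_{a,\kappa}(\cdot)$ to each pair with $\beta_{a,\kappa}>0$, and repeats daily. The plan is *flat* if it leaves the same mean supply in every interval:
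$$\mathbb Er_{1,t}-\sum_{a,\kappa}\beta_{a,\kappa}c_{a,\kappa}(t)=p^0\quad\text{for all }t.\tag{4}$$

Let $y_t(\mathbf c)$ be the mean unserved demand that a household carries into interval $t$ under the plan. By (4), the difference $y_t(\mathbf c)-y_t(\mathbf c')$ between two flat plans does not depend on $t$.

Let the *early plan* $\underline{\mathbf c}$ and the *late plan* $\overline{\mathbf c}$ minimize and maximize $y_t$ over flat plans. These are linear programs whose size does not depend on $N$. The *storage capacity* per household is
$$B=y_t(\overline{\mathbf c})-y_t(\underline{\mathbf c}).\tag{5}$$

### D. Model assumptions

- **A1)** $U$ is twice continuously differentiable with $U''<0$, and $0<p^+<p^-<\infty$.
- **A2)** Households are i.i.d. Each is driven by a Markov chain whose state determines its bounded generation and the type and arrival time of its current session, if any. The transition kernels repeat daily, and the chain is in periodic steady state. It forgets its initial state in total variation at a uniform geometric rate. The variance of a household's requested energy minus its generation over $k$ intervals is $\sigma^2k+o(k)$, with $\sigma^2>0$.
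- **A3)** There is a flat plan $\mathbf c^\circ$ in which every session with $D<S$ charges at a rate in $(0,1)$ throughout its stay. Also, $B>0$.
- **A4)** $p^+<p^0<p^-$.

We put $\pi^0=\Phi'(p^0)$ and, under A4, $\eta=-1/U''(p^0)$.

The Bernoulli arrivals of [1] have the forgetting property in A2 whenever their probabilities are below one. For stationary inputs, every time-invariant plan is flat. A3 then holds as soon as some sessions have $D<S$, with $\mathbf c^\circ$ charging at the constant rate $D/S$. The early and late plans charge as soon and as late as possible. For integer demands this gives
$$B=\sum_\kappa\beta_\kappa\,D_\kappa(S_\kappa-D_\kappa).$$

A4 defines the net-zero regime. The light-traffic condition of [1] lies outside it.

Throughout, $N\to\infty$ and $T=T_N$ is any horizon with $T/N^2\to\infty$. The results therefore also hold for long-run averages.

## III. Optimal Centralized Scheduling

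### A. The backlog

Let $\underline d_{j,t}$ be the remaining demand of session $j$ under the early plan, and let $A_t$ be the total charging under that plan. For an arbitrary policy, define
$$Y_t=\sum_j(d_{j,t}-\underline d_{j,t}),\qquad \xi_t=A_t+Np^0-r_t,\qquad u_t=r_t-C_t-Np^0.$$
The imbalance $\xi_t$ is exogenous and has mean zero. The control $u_t$ is the extra energy passed to the elastic loads and the grid. A session contributes nothing to $Y_t$ on arrival or departure, so
$$Y_{t+1}=Y_t+\xi_t+u_t.\tag{6}$$

By concavity, the welfare in interval $t$ is at most $N\Phi(p^0+u_t/N)$. Equality holds when every elastic load responds to the *marginal price*
$$\psi_t=\Phi'(p^0+u_t/N).$$
Let $\phi(x)=\Phi(p^0)+\pi^0x-\Phi(p^0+x)\ge0$. Since $|Y_t|\le\bar TN$, equation (6) gives $\langle u_t\rangle=O(N/T)$. Hence
$$N\mathcal L\ \ge\ \big\langle N^2\phi(u_t/N)\big\rangle+o(1),\tag{7}$$
with equality under marginal pricing.

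### B. Optimal loss and optimal price

Define
$$\Gamma=\frac{\pi^2\sigma^4}{2\eta B^2}.$$

**Theorem 1 (Cotangent law).** *Assume A1–A4 and $T/N^2\to\infty$.*

*(a) If $W=o(N)$, and in particular if $W=0$, then $N\mathcal L^*_W\to\Gamma$.*

*(b) If $W/(N\log^6N)\to\infty$, and in particular if $W=\infty$, then $N\mathcal L^*_W\to\Gamma/6$.*

*(c) Consider any policies with look-ahead $o(N)$ and $N\mathcal L\to\Gamma$. For each $\theta>0$, the expected fraction of intervals in which $0<Y_t<NB$ and*
$$\Big|\psi_t-\pi^0+\frac{\pi\sigma^2}{\eta BN}\cot\frac{\pi Y_t}{NB}\Big|\le\frac\theta N\tag{8}$$
*tends to one.*

The proof is in the Appendix. For intuition, measure time in units of $N$ intervals. Then $y=Y_t/N$ resembles a diffusion $dy=u\,ds+\sigma\,dw$ that must stay in $[0,B]$, and the loss per interval is about $u^2/(2\eta N)$. The cheapest confining drift is $u=(\pi\sigma^2/B)\cot(\pi y/B)$, whose mean square is $\pi^2\sigma^4/B^2$.

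By part (c), the optimal price depends to leading order on a single statistic of the $N$ households. It is $\pi^0$ when the backlog is at mid-range, and it rises steeply as the vehicles run out of slack.

Parts (a) and (b) measure the value of information. A perfect day-ahead forecast leaves the leading constant unchanged. The oracle's advantage is a factor of six for every utility, deadline distribution and renewable process that satisfies the assumptions.

### C. Comparison with existing rules

Under TPR, either all elastic loads consume $p^+$, or all consume $p^-$, or each consumes $[r_{i,t}]_{p^+}^{p^-}$ [1, Sec. V].

**Proposition 1.** *Under A1–A4, TPR has $\liminf\mathcal L/N>0$. Following the early plan with marginal pricing has a loss that converges to a positive constant.*

The second policy is dynamic NEM [3] with fixed charging schedules. Pricing the elastic loads correctly thus reduces the loss by a factor of order $N$. Coordinating the deferrable loads reduces it by another such factor.

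## IV. Cotangent Pricing Rule and Properties

### A. Cotangent Pricing Rule (CPR)

The rule uses a truncated cotangent and keeps a vanishing safety margin. For $N\ge3$, let
$$\epsilon=\frac1{10\log N},\qquad K=\log^3N,\qquad \omega=\frac{\pi}{(1-8\epsilon)B}.$$
For $4\epsilon B<y<(1-4\epsilon)B$, put
$$f(y)=\Big[\sigma^2\omega\cot\big(\omega(y-4\epsilon B)\big)\Big]_{-K}^{K}.\tag{9}$$
Set $f=K$ below this range and $f=-K$ above it.

For a deferral level $\lambda\in[0,1]$, let $d^\lambda_{j,t}$ be the remaining demand of session $j$ under the flat plan
$$\mathbf c^\lambda=(1-\epsilon)\big[(1-\lambda)\underline{\mathbf c}+\lambda\overline{\mathbf c}\big]+\epsilon\,\mathbf c^\circ.\tag{10}$$

**Definition 1 (CPR).** The coordinator keeps a target backlog, starting from $\hat Y_1=NB/2$. Interval $t$ proceeds as follows.

1. The coordinator sets $\hat u_t=f(\hat Y_t/N)$ and $\hat Y_{t+1}=\hat Y_t+\xi_t+\hat u_t$.
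2. It broadcasts the smallest $\lambda_{t+1}\in[0,1]$ that brings $\sum_j(d^{\lambda}_{j,t+1}-\underline d_{j,t+1})$ closest to $\hat Y_{t+1}$.
3. Each plugged-in session receives the baseline
$$b_{j,t}=\big[d_{j,t}-d^{\lambda_{t+1}}_{j,t+1}\big]_{m_{j,t}}^{M_{j,t}}.$$
4. The coordinator broadcasts the price $\psi_t=\Phi'\big((r_t-\sum_jb_{j,t})/N\big)$.

A household with baseline $b$, charge $c$, elastic load $p$ and generation $r$ pays
$$\psi_t(p+b-r)+P(c-b).\tag{11}$$

The sum in step 2 is affine in $\lambda$ and involves only sessions already plugged in. CPR is therefore causal and takes $O(N)$ operations per interval. For stationary inputs, it needs only $U$ and the three numbers $p^0,\sigma^2,B$.

A household that follows its baseline pays the uniform price $\psi_t$ on its net consumption. Departures from the baseline are settled at the utility's rates. This settlement uses the charger's state, so (11) is more general than the payment functions of [1].

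### B. Optimal household response to CPR

As in [1], households report sessions truthfully and treat the broadcast signals as exogenous.

**Proposition 2 (Household response).** *For every sequence of deferral levels and prices in $[\pi^-,\pi^+]$, a household maximizes its surplus by choosing $U'(p_{i,t})=\psi_t$ and following its baselines throughout each session.*

A household therefore needs no forecast and solves no dynamic program.

### C. Feasibility of CPR: Revenue adequacy and individual rationality

**Proposition 3.** *Assume A1–A4 and the responses of Proposition 2. In every interval, the members' payments sum to the community's NEM bill. For all sufficiently large $N$, each member's long-run expected surplus is strictly larger than any it could obtain alone under NEM, even with perfect foresight.*

Individual rationality here is in expectation, as defined in [1]. TPR also has this property on every sample path, which we do not claim for CPR.

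### D. Asymptotic optimality

**Theorem 2 (Optimality of CPR).** *Under A1–A4 and $T/N^2\to\infty$, we have $N\mathcal L^{\rm CPR}\to\Gamma$. Consequently,*
$$\mathcal L^{\rm CPR}/\mathcal L^*_0\to1\qquad\text{and}\qquad\mathcal L^{\rm CPR}-\mathcal L_0^*=o(1/N).$$
*Under A1–A3 alone, $\mathcal L^{\rm CPR}=O(1/N)$ for every value of $p^0$.*

The last statement needs no traffic condition.

## V. Days with All Three Zones

A solar community cannot level its supply through the night, so A3 fails. The theory still applies if some vehicles stay plugged in from one net-zero period to the next.

Partition the day into importing intervals $\mathcal C$, net-zero intervals $\mathcal Z$, and exporting intervals $\mathcal P$. Let $\varphi>0$ be the fraction of the day in $\mathcal Z$. In this section, $p^0\in(p^+,p^-)$ denotes the consumption level on $\mathcal Z$, and $\pi^0=U'(p^0)$. Define reference prices $\pi_t=\pi^+,\pi^0,\pi^-$ on $\mathcal C,\mathcal Z,\mathcal P$, respectively.

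- **A5)** There is a reference plan in which each session minimizes its cost at the prices $\pi_t$. The mean supply $x_t$ that it leaves per household satisfies $x_t<p^+$ on $\mathcal C$, $x_t=p^0$ on $\mathcal Z$, and $x_t>p^-$ on $\mathcal P$.

Form the *reduced community* by deleting all intervals outside $\mathcal Z$. Each session's demand becomes the energy that the reference plan delivers in $\mathcal Z$, and sessions with zero demand are dropped. In (3), replace $\Phi(p^0)$ by the daily average of $\Phi(x_t)$.

**Theorem 3.** *Assume A1, A2, A5 and $T/N^2\to\infty$. Suppose the reduced community satisfies A2–A4, and let $\Gamma$ be its constant. Then $N\mathcal L^*_W\to\varphi\Gamma$ if $W=o(N)$, and $N\mathcal L^*_W\to\varphi\Gamma/6$ if $W/(N\log^6N)\to\infty$. The first limit is attained by CPR on $\mathcal Z$, together with the reference plan and marginal pricing elsewhere.*

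The simplest example has one sunny and one dark interval per day, with sessions of type $(1,3)$ arriving in the sunny interval. The reduced community has sessions of type $(1,2)$.

## VI. Conclusions

For large communities of independent households, the dynamic program in the net-zero regime has an explicit leading-order solution. Deadlines and rate limits enter only through the capacity $B$. The optimal price is a cotangent of the backlog, and clairvoyance reduces the loss by a factor of six.

The results are asymptotic, and we have not evaluated their accuracy for small communities. They do not cover weather shared by all households, or days whose net-zero intervals cannot be levelled at one price. Strategic reporting of deadlines and online estimation of CPR's parameters are also outside this work.

## Appendix: Proof of Theorems

Constants $c,C>0$ do not depend on $N$ or $t$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly in $t$. The *frequency* of events $E_t$ is $\langle\mathbf 1_{E_t}\rangle$.

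Under A4, write $\Psi(u)=\eta N^2\phi(u/N)$. This function is convex and nonnegative, vanishes at zero, and converges to $u^2/2$ locally uniformly. Moreover, $\Psi''\to1$ uniformly on $[-K,K]$.

Let $\mathcal F_t$ be generated by the household chains up to $t$ and any independent randomization of the policy. Put
$$H_t=\sum_{k\ge0}\mathbb E[\xi_{t+k}\mid\mathcal F_{t-1}],\qquad \mu_t=\xi_t+H_{t+1}-H_t.\tag{12}$$
The series converges geometrically by A2, and $\mathbb E[\mu_t\mid\mathcal F_{t-1}]=0$. Each of $\xi_t,H_t,\mu_t$ is a sum of $N$ bounded, centered, i.i.d. terms. Each therefore exceeds $N^{2/3}$ in magnitude with negligible probability.

The conditional variance $\mathbb E[\mu_t^2\mid\mathcal F_{t-1}]$ is also a sum of $N$ bounded i.i.d. terms. Its mean is $N\sigma_t^2$, where $\sigma_t^2$ is periodic with daily average $\sigma^2$.

Azuma's and Hoeffding's inequalities, applied to (12), show that a sum of $k$ consecutive imbalances satisfies
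$$\Pr\Big(\Big|\sum\xi_s\Big|\ge x\Big)\le6e^{-cx^2/(Nk)}.\tag{13}$$
Consequently,
$$\Pr\Big(\exists k\ge1:\Big|\sum_{s=t-k}^{t-1}\xi_s\Big|\ge\epsilon BN+Kk\Big)\le\sum_{k\ge1}6e^{-2c\epsilon BK-cK^2k/N}.\tag{14}$$
This is negligible because $\epsilon K=(\log^2N)/10$.

### A. Four lemmas

**Lemma 1 (Averaging).** *Fix a finite $W\ge0$. Let $q_t$ be bounded and $\mathcal F_{t+W-1}$-measurable, with $\tilde q_t=q_t+\mu_{t+W}/N$ and $q_{t+1}=\tilde q_t+u_t/N$. Let $V$ have a Lipschitz derivative with $V''\le G$ almost everywhere, where $|G|\le\Lambda$ and $G$ is $\Lambda$-Lipschitz. Averaging over any $n$ consecutive intervals,*
$$N\langle V(\tilde q_t)-V(q_t)\rangle\le\frac{\sigma^2}2\langle G(q_t)\rangle+C\Lambda\Big(\frac1{\sqrt N}+\frac{\langle|u_t|\rangle}N+\frac1n\Big).$$
*If $V''=G$, the matching lower bound also holds.*

*Proof.* We have
$$V(q+x)-V(q)\le V'(q)x+\tfrac12G(q)x^2+\Lambda|x|^3.$$
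Take $x=\mu_{t+W}/N$, multiply by $N$, and take expectations. The linear term vanishes, and the cubic term is $O(\Lambda/\sqrt N)$. The conditional variance of $\mu_{t+W}$ differs from its mean by $O(\sqrt N)$ in $L^1$. The quadratic term is therefore
$$\tfrac12\sigma_{t+W}^2\,\mathbb EG(q_t)+O(\Lambda/\sqrt N).$$

The partial sums of $\sigma_t^2-\sigma^2$ are bounded. By summation by parts, replacing $\sigma_{t+W}^2$ with $\sigma^2$ changes the average by at most $C\Lambda(\langle|q_{t+1}-q_t|\rangle+1/n)$. This proves the upper bound. For the lower bound, apply it to $-V$. ∎

**Lemma 2 (Tracking).** *Assume A1–A3. Let $\hat Y_{t+1}=\hat Y_t+\xi_t+\hat u_t$ be any process, causal or not. Suppose that, except with negligible probability,*
$$2\epsilon B\le\hat Y_t/N\le(1-2\epsilon)B,\qquad|\hat u_t|\le K.\tag{15}$$
*Then steps 2–4 of CPR, driven by this process, give*
$$N\mathcal L=\big\langle N^2\phi(\hat u_t/N)\mathbf 1\{|\hat u_t|\le K\}\big\rangle+o(1).$$

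*Proof.* Let $\bar Y_t$ and $Y^\circ_t$ be the backlogs under $\overline{\mathbf c}$ and $\mathbf c^\circ$. Their means are $NB$ and $Ny^\circ$, where $y^\circ\in[0,B]$ does not depend on $t$. The backlog under $\mathbf c^\lambda$ is $(1-\epsilon)\lambda\bar Y_t+\epsilon Y_t^\circ$.

Fix $t>\bar T$. Except with negligible probability, for all $s\in[t-\bar T,t+1]$, condition (15) holds and $\xi_s,\bar Y_s,Y^\circ_s$ are within $N^{2/3}$ of their means. On this event and for large $N$, step 2 meets its target exactly, with
$$\lambda_s=\frac{\hat Y_s-\epsilon Y_s^\circ}{(1-\epsilon)\bar Y_s}\in[0,1].$$
Consecutive values of $\lambda_s$ differ by at most $CN^{-1/3}$.

We claim that each session present at $t$ has $d_{j,s}=d_{j,s}^{\lambda_s}$ from its arrival through $s=t+1$. This holds on arrival, when the remaining demand is $D$ under every plan. It holds throughout if $D=S$.

Otherwise, suppose it holds at $s$. Before projection, the baseline is
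$$\big(d^{\lambda_s}_{j,s}-d^{\lambda_s}_{j,s+1}\big)+\big(d^{\lambda_s}_{j,s+1}-d^{\lambda_{s+1}}_{j,s+1}\big).$$
The first term lies in $[c\epsilon,1-c\epsilon]$ by A3 and (10). The second is $O(N^{-1/3})=o(\epsilon)$. The sum lies in $[0,1]$ and leaves the completable demand $d^{\lambda_{s+1}}_{j,s+1}$. The projection is therefore inactive, and the claim follows by induction.

Thus $Y_t=\hat Y_t$, $Y_{t+1}=\hat Y_{t+1}$ and $u_t=\hat u_t$. The remaining intervals have frequency $O(1/T)$ plus a negligible amount, and $N^2\phi(u_t/N)\le CN^2$ always. Now apply (7) with equality. ∎

**Lemma 3 (Confinement).** *Assume A1–A4. For any policies with $N\mathcal L=O(1)$, causal or not, $\langle|u_t|\rangle=O(1)$. For each fixed $\delta>0$, the frequency of $Y_t/N\notin[-\delta,B+\delta]$ is $O(N^{-2})$.*

*Proof.* By (7), $\langle\Psi(u_t)\rangle=O(1)$. Convexity gives $|u|\le1+3\Psi(u)$ for large $N$, which proves the first claim. For fixed $\theta>0$, we have $\Psi(u)\ge c_\theta N^2$ when $|u|>\theta N$. Hence $|u_t|>\theta N$ has frequency $O(N^{-2})$.

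Call interval $s$ *$\theta$-regular* if $|u_s|\le\theta N$, and if $r_s$ and the number of arrivals of each type are within $\theta N$ of their means. Irregular intervals have frequency $O(N^{-2})$. It therefore suffices to find $k$ such that $Y_t/N\in[-\delta,B+\delta]$ whenever all intervals in $[t-k,t+k]$ are $(1/k)$-regular.

Suppose no such $k$ exists, and take a counterexample for each $k$. After shifting by whole days and passing to a subsequence, they share the same $t$. In each counterexample, average the schedules of the sessions with the same $(a,\kappa)$. Along a diagonal subsequence, these averages converge to completing schedules for all arrival times $a\in\mathbb Z$.

The limit $\mathbf c$ satisfies (4), although it need not repeat daily. The difference $y_s(\mathbf c)-y_s(\underline{\mathbf c})$ is therefore constant in $s$. It equals $\lim Y_t/N$, which lies outside $[0,B]$.

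Now average the shifts of $\mathbf c$ by $1,\dots,l$ days, and take a limit point as $l\to\infty$. The result repeats daily, is flat, and has the same difference. This contradicts the definitions of $\underline{\mathbf c}$ and $\overline{\mathbf c}$. ∎

For the last lemma, fix a width $b\in[B/2,2B]$ and a drift $a\in(0,K]$. From a deterministic starting point in $[0,bN]$, define
$$X_{t+1}=[X_t+\xi_t-a]_0^{bN},\qquad O_t=(X_t+\xi_t-a-bN)^+.$$

**Lemma 4 (Overflow).** *(i) Over any $n\ge N$ intervals, uniformly in $a$ and $b$,*
$$\langle O_t\rangle=R_b(a)+O\Big(\frac{K^2}{N^{1/3}}+\frac{KN}n\Big),\qquad R_b(a)=\frac{a}{e^{2ab/\sigma^2}-1}.$$

*(ii) If $X$ starts at $0$, then every path $Z_{t+1}=Z_t+\xi_t+u_t$ in $[0,bN]$ satisfies $\sum_t(-u_t-a)^+\ge\sum_tO_t$.*

*Both statements remain true with $\xi$ replaced by $-\xi$.*

*Proof.* (i) On $[0,b]$, let
$$V'(x)=\frac{e^{2ax/\sigma^2}-1}{e^{2ab/\sigma^2}-1}.$$
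Then $V'(0)=0$, $V'(b)=1$, and $\frac{\sigma^2}2V''-aV'=R_b(a)$. Extend $V$ by holding $V''$ constant on each side of $[0,b]$. We have $|V''|\le CK$, and $V''$ is $CK^2$-Lipschitz.

Write $X_{t+1}=X_t+\xi_t+w_t$ with $w_t=-a-O_t+O'_t$, where $O'_t\ge0$ is the push at zero. Since $\langle w_t\rangle=O(N/n)$, we have $\langle|w_t|\rangle\le2a+2\langle O_t\rangle+C$.

Let $x_t=X_t/N$ and $q_t=x_t+H_t/N$. By telescoping and the mean value theorem,
$$O(KN/n)=N\langle V(\tilde q_t)-V(q_t)\rangle+\langle w_tV'(\chi_t)\rangle,$$
with $\chi_t$ between $\tilde q_t$ and $q_{t+1}$. Except with negligible probability, $q_t$ and $\chi_t$ are within $CN^{-1/3}$ of $x_{t+1}$. The boundary values of $V'$ give
$$w_tV'(x_{t+1})=-aV'(x_{t+1})-O_t.$$
Applying Lemma 1 and replacing $q_t$ and $\chi_t$ by $x_{t+1}$, we obtain
$$\langle O_t\rangle=R_b(a)+O\big(K^2N^{-1/3}(1+\langle O_t\rangle)+KN/n\big).$$
Since $R_b\le\sigma^2/(2b)$ and $K^2N^{-1/3}\to0$, statement (i) follows.

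(ii) It suffices to sum the inequality
$$O_t+(X_{t+1}-Z_{t+1})^+\le(X_t-Z_t)^++(-u_t-a)^+.$$
If $O_t'>0$, the left side is zero. Otherwise,
$$X_{t+1}+O_t-Z_{t+1}=X_t-Z_t-u_t-a.$$
The left side of the inequality equals the positive part of this quantity, because $O_t>0$ forces $X_{t+1}\ge Z_{t+1}$. ∎

We will also use the identity
$$2\int_0^\infty R_b(a)\,da=\frac{\sigma^4}{2b^2}\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2\sigma^4}{12b^2}.\tag{16}$$

### B. Proof of Theorem 1(a) and Theorem 2

*Step 1 (CPR satisfies (15)).* Suppose $\hat Y_t>(1-2\epsilon)BN$. Let $t-k$ be the last earlier time with $\hat Y\le(1-4\epsilon)BN$. The control is at most $K$ at time $t-k$ and equals $-K$ afterwards. Hence, for large $N$,
$$\sum_{s=t-k}^{t-1}\xi_s\ge2\epsilon BN+K(k-2)\ge\epsilon BN+Kk.$$
This has negligible probability by (14). The lower end is symmetric.

*Step 2 (Upper bound).* Let $V(y)=-\int_{B/2}^yf\ge0$. By (9),
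$$V''\le G:=\sigma^2\omega^2+f^2/\sigma^2\quad\text{almost everywhere}.$$
The function $f$ is $CK^2$-Lipschitz, and $G$ is $CK^3$-Lipschitz.

Put $q_t=(\hat Y_t+H_t)/N$. Then $N[V(q_{t+1})-V(\tilde q_t)]=-\hat u_tf(\chi_t)$ for an intermediate point $\chi_t$. Both $q_t$ and $\chi_t$ are within $O(N^{-1/2})$ of $\hat Y_t/N$ in $L^1$. Telescoping and Lemma 1 give
$$-\frac{N\,\mathbb EV(q_1)}T\le\frac{\sigma^4\omega^2}2+\frac12\langle\hat u_t^2\rangle-\langle\hat u_t^2\rangle+O\Big(\frac{K^3}{\sqrt N}\Big).$$
Thus $\langle\hat u_t^2\rangle\le\pi^2\sigma^4/B^2+o(1)$.

Since $\phi(x)\le Cx^2$, Lemma 2 gives $\mathcal L^{\rm CPR}=O(1/N)$ under A1–A3. Under A4 it gives $\limsup N\mathcal L^{\rm CPR}\le\Gamma$.

*Step 3 (A pointwise inequality).* Fix $\delta>0$, and let $\nu=\pi/(B+4\delta)$ and $I=[-\delta,B+\delta]$. On $I$, put
$$g(y)=\sigma^2\nu\cot\big(\nu(y+2\delta)\big).$$
Extend $g$ smoothly with compact support, and now let $V=-\int g$. On $I$,
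$$\sigma^2V''-g^2=\sigma^4\nu^2.\tag{17}$$

We claim that, uniformly in $q$ and $u$,
$$\Psi(u)+N\big[V(q)-V(q-u/N)\big]\ge-\tfrac12g(q)^2+\tfrac12\min\{1,(u-g(q))^2\}-o(1).\tag{18}$$
Let $Q=4\|g\|_\infty+4$. For $|u|\le Q$, the left side is $u^2/2-ug(q)+o(1)$, which gives (18). For $|u|>Q$ and large $N$, convexity gives $\Psi(u)\ge Q|u|/4$. The left side is then at least $|u|\ge1$, and (18) holds again.

*Step 4 (Lower bound).* Consider policies with look-ahead $W=o(N)$. By Step 2, we may assume $N\mathcal L=O(1)$. Set
$$q_t=\frac1N\Big(Y_t+H_t+\sum_{s=t}^{t+W-1}\mu_s\Big).$$
This is $\mathcal F_{t+W-1}$-measurable and satisfies $q_{t+1}=q_t+(\mu_{t+W}+u_t)/N$. Also,
$$\mathbb E(q_t-Y_t/N)^2=O((W+1)/N)\to0.$$
By Lemma 3 with $\delta/2$, the frequency of $q_t\notin I$ tends to zero. The same lemma gives $\langle|q_{t+1}-Y_t/N|\rangle\to0$.

Since $V$ is bounded, telescoping and Lemma 1 yield
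$$N\langle V(q_{t+1})-V(\tilde q_t)\rangle=-\tfrac{\sigma^2}2\langle V''(q_t)\rangle+o(1).$$
Average (18) at $(q,u)=(q_{t+1},u_t)$, and use (7) and (17). The result is
$$\eta N\mathcal L\ge\frac{\sigma^4\nu^2}2+\frac12\Big\langle\min\big\{1,(u_t-g(Y_t/N))^2\big\}\Big\rangle-o(1).\tag{19}$$
Letting $N\to\infty$ and then $\delta\to0$ gives $\liminf N\mathcal L\ge\Gamma$. Together with Step 2, this proves both results. ∎

### C. Proof of Theorem 1(c)

If $N\mathcal L\to\Gamma$, the average on the right of (19) has upper limit $O(\delta)$. For $Q>3$, let
$$g_0(y)=\frac{\pi\sigma^2}B\cot\frac{\pi y}B,\qquad J_Q=\{y\in(0,B):|g_0(y)|\le Q\}.$$
As $\delta\to0$, $g$ converges to $g_0$ uniformly on $J_Q$. Hence, for each $\theta>0$, the event that $Y_t/N\in J_Q$ and $|u_t-g_0(Y_t/N)|>\theta$ has vanishing frequency.

For small $\delta$, monotonicity gives $|g|\ge Q-1$ on $I\setminus J_Q$. Apart from a frequency $O(\delta)+o(1)$, the event $Y_t/N\notin J_Q$ therefore implies $|u_t|\ge Q-2$. The latter has limiting frequency $O(Q^{-2})$, because $\langle\Psi(u_t)\rangle$ is bounded.

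Finally, $N(\psi_t-\pi^0)=-u_t/\eta+o(1)$ for bounded $u_t$. Letting $N\to\infty$, then $\delta\to0$, and then $Q\to\infty$ proves (8). ∎

### D. Proof of Theorem 1(b)

*Lower bound.* Consider any policies with $N\mathcal L=O(1)$, and fix $0<\delta<B/2$. Project $Y_t$ onto $[-\delta N,(B+\delta)N]$. By Lemma 3, the controls of the projected path differ from $u_t$ by $O(1/N)$ in mean absolute value.

Apply Lemma 4 to the projected path and to its reflection, with $b=B+2\delta$. For fixed $Q$, uniformly in $0<a\le Q$,
$$\langle(|u_t|-a)^+\rangle\ge2R_b(a)-o(1).$$
Since $\Psi$ is convex and $\Psi''\to1$ on $[-Q,Q]$,
$$\Psi(u)\ge(1-o(1))\int_0^Q(|u|-a)^+da.$$
Therefore $\liminf\eta N\mathcal L\ge2\int_0^QR_b$. Let $Q\to\infty$ and $\delta\to0$. By (16), $\liminf N\mathcal L\ge\Gamma/6$.

*Upper bound.* Divide time into blocks of $n=\lfloor\min\{W,N^{3/2}\}\rfloor$ intervals. Call a path in a block *admissible* if it starts and ends at $NB/2$ and stays in the strip specified by (15). This strip has width $bN$, where $b=(1-4\epsilon)B$.

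Let $\hat Y$ be the admissible path that minimizes $\sum\hat u_t^2$. This is the discrete taut string, and it can be computed with look-ahead $W$.

We first verify its classical property of minimizing $\sum(\pm\hat u_t-a)^+$ for every $a>0$. Varying one interior point shows that $\hat u_t<\hat u_{t+1}$ forces $\hat Y_{t+1}$ to the top of the strip. Likewise, $\hat u_t>\hat u_{t+1}$ forces it to the bottom.

A maximal run with $\hat u_t<-a$ thus begins at the bottom or at the start of the block. It finishes at the top or at the end of the block. No admissible path rises more over this run. For any admissible controls $u'_t$, it follows that
$$\sum_{\rm run}(-\hat u_t-a)\le\sum_{\rm run}(-u'_t-a)^+.$$
Summing over runs proves the property for one sign, and the other is symmetric.

Compare $\hat Y$ with the reflected walk of Lemma 4, started at the center and returned there in its last step. With heights measured from the bottom of the strip,
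$$\sum_t(-\hat u_t-a)^+\le\sum_tO_t+(X_{n+1}-bN/2)^+.\tag{20}$$

At $a=K$, the right side vanishes unless $\sum(\xi_s-K)$ exceeds $bN/2$ on some sub-block or is positive on the whole block. Both events have negligible probability by (13) and (14). The same holds for the other sign, so (15) is satisfied.

Now integrate (20) and its reflection over $0<a\le K$. Lemma 4(i) and (16) give
$$\Big\langle\tfrac12\hat u_t^2\,\mathbf 1\{|\hat u_t|\le K\}\Big\rangle\le\frac{\pi^2\sigma^4}{12b^2}+O\Big(\frac{K^3}{N^{1/3}}+\frac{K^2N}n+\frac{K^2n}T\Big).$$
The last error term accounts for an incomplete final block. All three errors vanish, and $b\to B$. Lemma 2 now gives $\limsup N\mathcal L\le\Gamma/6$. ∎

### E. Proof of Propositions 1–3

*Proposition 1.* Use $P(z)\ge\pi^0z$ and $\langle u_t\rangle=O(N/T)$. Since TPR's elastic loads lie in $[p^+,p^-]$,
$$\mathcal L\ge\Big\langle\sum_i\phi(p_{i,t}-p^0)\Big\rangle-o(1).$$
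The sum is at least the smallest of three sums of i.i.d. terms, one for each TPR response. The first two have positive means by A4. The third has positive mean whenever $\mathbb Er_{1,t}>p^0$, which by (4) happens at least once a day. The law of large numbers gives $\mathcal L\ge cN$.

Under the early plan, $u_t=-\xi_t$. The bound $\phi(x)\le Cx^2$ gives uniform integrability of $N\phi(u_t/N)$. The loss therefore converges to the daily average of $\mathrm{Var}(\xi_t)/(2\eta N)$. This average does not depend on $N$, and it is positive because $\sigma^2>0$. ∎

*Proposition 2.* The payment (11) is linear in $p$, which gives the elastic response. For a session, let $J_t(d)$ be the cost of following the baselines from remaining demand $d$ at time $t$.

The baseline is the median of three nondecreasing, 1-Lipschitz functions of $d$. Both the baseline and the demand left after it are therefore nondecreasing in $d$. By induction, every future baseline is nondecreasing in $d$, and together they sum to $d$. Hence the slopes of $J_t$ lie in $[\pi^-,\pi^+]$.

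For every feasible $c$, this implies
$$P(c-b)+J_{t+1}(d-c)\ge J_{t+1}(d-b).$$
Backward induction from the deadline shows that $c=b$ is optimal. ∎

*Proposition 3.* The members pay $\psi_tz_t$ in total. By (2), $z_t>0$ implies $\psi_t=\pi^+$, and $z_t<0$ implies $\psi_t=\pi^-$. The payments therefore sum to $P(z_t)$.

Households are exchangeable after the first $\bar T$ intervals. By Theorem 2, each has long-run surplus $\Phi(p^0)-O(N^{-2})$.

A stand-alone household is a community with $N=1$. Its long-run loss is at least the average of $\phi(u_t)$. By (6), over $k$ intervals we have $|\sum u_t|\ge|\sum\xi_t|-2\bar T$. Since $\sigma^2>0$, we can choose $k$ to cover a whole number of days so that the right side exceeds one with positive probability.

On that event, Jensen's inequality bounds the block average of $\phi(u_t)$ below by $\min\{\phi(1/k),\phi(-1/k)\}>0$. The stand-alone surplus is thus below $\Phi(p^0)$ by a fixed amount. ∎

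### F. Proof of Theorem 3

Put $u_t=r_t-C_t-Nx_t$ and $\phi_t(x)=\Phi(x_t)+\pi_tx-\Phi(x_t+x)$. By A5, $\phi_t\ge0$. On $\mathcal Z$ we have $\phi_t=\phi$, and elsewhere $\phi_t$ vanishes near zero.

Let $\Delta_j\ge0$ be the cost of session $j$ at the reference prices minus its cost under the reference plan. Sessions that straddle the ends of the horizon contribute $O(N)$ in total. The argument for (7) gives
$$T\mathcal L\ge\mathbb E\Big[\sum_tN\phi_t(u_t/N)+\sum_j\Delta_j\Big]-O(N),\tag{21}$$
with equality up to $O(N)$ under marginal pricing.

*Upper bound.* Use a policy of the reduced community on $\mathcal Z$ and the reference plan elsewhere. Then $\Delta_j=0$. Outside $\mathcal Z$, the variable $u_t/N$ is a centered average of bounded i.i.d. terms, so its contribution is negligible. A reduced look-ahead of $W$ divided by the day length is implementable. Theorems 1 and 2 give the upper bounds.

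*Lower bound.* Given any policy, let $e_j$ be the energy that session $j$ receives in $\mathcal Z$ minus its reduced demand. The reference plan takes as much as possible in $\mathcal P$ and as little as possible in $\mathcal C$. Hence
$$\Delta_j\ge(\pi^0-\pi^-)(e_j)^++(\pi^+-\pi^0)(-e_j)^+.\tag{22}$$

Construct a reduced policy by projecting each charge in $\mathcal Z$ onto the reduced session's range (1). A downward projection finishes the reduced session, and an upward projection leaves it no slack. All changes to a session therefore have the same sign, and they sum to $-e_j$.

The slopes of $\phi$ lie in $[-(\pi^+-\pi^0),\,\pi^0-\pi^-]$. By (22), these changes increase $\sum_{t\in\mathcal Z}N\phi(u_t/N)$ by at most $\sum_j\Delta_j$. By (21), the original total loss is at least the reduced total loss minus $O(N)$.

Take the reduced chain's state to be the block of original states since the preceding interval of $\mathcal Z$. The constructed policy then has look-ahead at most $W$. The reduced horizon is $\varphi T+O(1)$, so Theorem 1 gives the lower bounds. ∎
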